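\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ga}{Gamma}
\allowdisplaybreaks

\title[Optimal accuracy of moment formulas for the TVD]{Optimal accuracy of moment formulas for the TVD between high-dimensional Gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ievlev and Shashkov approximate the total variation distance (TVD) between two
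multivariate Gamma distributions with independent components by a formula in the
means and variances of the log-likelihood ratio. Their error bound is a constant
times the Berry--Esseen fraction $\kappa$. We determine how far this can be
improved. Over all pairs with shape parameters at least $a\in[0,1]$ and
$\kappa\le\delta\le1$, the best worst-case error of any function of the first
$M$ moments of the log-likelihood ratio under the two laws is
\[
 \delta\,\min(1,\delta/a)^{(2M-1)/3},
\]
up to constants depending only on $M$. Thus for unrestricted shapes no finite
number of moments improves the Berry--Esseen rate. For shapes bounded away from
zero, the worst-case error of their formula has exact order $\delta^{4/3}$, while
the best order obtainable from the same four numbers is $\delta^2$. We attain it
in closed form. The exponents $4/3$ and $2$ are also exact for centered normal
distributions.
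\end{abstract}

\maketitle

\section{Introduction}

The total variation distance between two product measures is the difference of
two tail probabilities of a sum of independent random variables, the
log-likelihood ratio. In high dimension these probabilities rarely have a closed
form, but the moments of the sum often do. The first moments, for instance, are
the two Kullback--Leibler divergences. It is therefore natural to approximate
the distance by a function of a few moments, and to ask how accurate such a
function can be.
\smallskip

By a \emph{Gamma pair} we mean two distinct laws
\[
 P=\bigotimes_{i=1}^n\Ga(\alpha_i,\lambda_i),\qquad
 Q=\bigotimes_{i=1}^n\Ga(\beta_i,\mu_i)
\]
with shapes $\alpha_i,\beta_i>0$ and rates $\lambda_i,\mu_i>0$. Write
$L=\ln(dP/dQ)=\sum_iL_i$, where $L_i$ is the log-likelihood ratio of the $i$-th
coordinate, and put
\begin{gather*}
 K_+=\E_PL=\DKL(P\|Q),\quad K_-=-\E_QL=\DKL(Q\|P),\quad V_+=\Var_PL,\quad V_-=\Var_QL,\\
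 \kappa=\frac{\sum_i\E_P|L_i-\E_PL_i|^3}{V_+^{3/2}}
       +\frac{\sum_i\E_Q|L_i-\E_QL_i|^3}{V_-^{3/2}}.
\end{gather*}
Ievlev and Shashkov \cite[Theorem 3]{IS}, following the approach of Barabesi and
Pratelli \cite{BP} to centered normal laws, apply the Berry--Esseen theorem to
each tail probability. In our notation their result reads
\begin{equation}\label{eq:IS}
 |\DTV(P,Q)-\cN|\le C_0\kappa,\qquad
 \cN=\frac12\erf\frac{K_+}{\sqrt{2V_+}}+\frac12\erf\frac{K_-}{\sqrt{2V_-}},
\end{equation}
with an absolute constant $C_0$. The known sharpness of the Berry--Esseen theorem
does not show that \eqref{eq:IS} is sharp. The two errors may cancel, and another
function of $K_\pm,V_\pm$, or of higher moments, may do better.
\smallskip

In this paper, we find the exact limits of both kinds of improvement. Let
$\bm m_M=(\E_PL^j,\E_QL^j)_{1\le j\le M}$. For a class $\mathcal G$ of pairs define
\[
 R_M(\mathcal G)=\inf_{\Psi\colon\R^{2M}\to\R}\ \sup_{(P,Q)\in\mathcal G}
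 |\DTV(P,Q)-\Psi(\bm m_M)|.
\]
Theorems \ref{thm:main}--\ref{thm:balanced} give the following orders, for
$0<\delta,\theta\le1$. Each entry in the last three columns is both an upper and
a lower bound, up to constants depending only on $M$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|ccc}
 Gamma pairs with & bound \eqref{eq:IS} & worst error of $\cN$ & $R_2$ & $R_M$\\ \hline
 arbitrary shapes, $\kappa\le\delta$ & $\delta$ & $\delta$ & $\delta$ & $\delta$\\
 shapes $\ge1/2$, $\kappa\le\delta$ & $\delta$ & $\delta^{4/3}$ & $\delta^2$ & $\delta^{2(M+1)/3}$\\
 shapes $\ge1/2$, variance shares $\le\theta$ & $\theta^{1/2}$ & $\theta$ & $\theta^2$ & $\theta^M$
\end{tabular}
\end{center}
The variance shares are the fractions of $V_+$ and $V_-$ contributed by single
coordinates. If the shapes are at least $1/2$ and all $n$ coordinates contribute
comparably, then $\theta$ is of order $1/n$. In that case the four numbers in
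\eqref{eq:IS} determine the TVD to within $O(n^{-2})$, whereas \eqref{eq:IS}
guarantees $O(n^{-1/2})$. We also find the transition between the first two rows
as the smallest allowed shape tends to zero. The last two rows hold for centered
normal laws as well.
\smallskip

The optimal order $R_2$ is attained in closed form. Put
\begin{equation}\label{eq:Jtu}
 J=\frac{K_++K_-}8,\qquad t=\frac{K_+-K_-}{K_++K_-},\qquad
 u=\frac14\left(\frac{V_++V_-}{2(K_++K_-)}-1\right).
\end{equation}
The formula is
\begin{equation}\label{eq:Nstar}
 \cN^*=\erf\sqrt J-\frac{e^{-J}}{8\sqrt{\pi J}}\Big(4u(2J+1)-t^2(2J+3)\Big).
\end{equation}

Other work on this distance has different aims. Estimates sharp up to a constant
factor are known for normal laws \cite{DMR} and, more recently, for arbitrary
product measures \cite{AKVZ}. An algorithm of \cite{BFS} reaches any prescribed
relative accuracy for normal laws from the full list of parameters. Closer to our
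question are Edgeworth expansions \cite{Petrov}. For smooth identically
distributed summands and $M\ge2$, an expansion using $M$ moments gives each tail
probability with error $O(n^{-(M-1)/2})$. The better rate $n^{-M}$ arises because
the cumulants under $P$ and under $Q$ are derivatives of one function at two
points, so we can interpolate between them. We know of no earlier lower bounds
for $R_M$.
\smallskip

Several of our tools are borrowed. Lemma \ref{lem:rep} is a Stieltjes
representation of the kind used by Rogers \cite{Rogers} and Kwa\'snicki
\cite{Kw} for L\'evy processes with completely monotone jumps. We verify it
directly for the Gamma log-likelihood ratio. The upper bounds use Gaussian
quadrature \cite{Szego}, and the lower bounds use moment matching, a standard
device in minimax theory \cite{LNS}. We do not optimize constants, and we do not
consider the bounds for Student distributions in \cite{IS}.
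\bigskip

\textbf{Brief organization of the paper.} Section \ref{sec:rep} encodes a Gamma
pair by a positive measure on $(-1,1)$. Section \ref{sec:upper} bounds the errors
of our formulas for a given pair. Section \ref{sec:lower} constructs pairs that
moments cannot distinguish and derives the optimal rates. The longer proofs are
collected in the Appendix.
\bigskip

\textbf{Notation.}
\begin{itemize}
 \item $C,c>0$ are constants that depend at most on $M$ and may change from line
 to line. We write $A\asymp B$ if $cB\le A\le CB$.
 \item $k_j^+$ and $k_j^-$ are the $j$-th cumulants of $L$ under $P$ and $Q$, and
 \[
  \gamma_M=k^+_{2M+2}/V_+^{M+1}+k^-_{2M+2}/V_-^{M+1}.
 \]
 \item $y=y(\tau)=\tau^2/(1-\tau^2)$ for $|\tau|<1$, so that $1+y=1/(1-\tau^2)$.
 \item $S=1-x^2$. On the imaginary axis $x=iT$ we have $S=1+T^2$.
 \item $\langle g\rangle=\pi^{-1}\int_\R\re g(T)\,(1+T^2)^{-1}dT$ is the mean of
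 $\re g$ under the Cauchy law.
\end{itemize}

\section{A representation of the log-likelihood ratio}\label{sec:rep}

\begin{lemma}\label{lem:rep}
For every Gamma pair there is a finite positive measure $\nu$, whose support is
an infinite compact subset of $(-1,1)$, such that
\begin{equation}\label{eq:rep}
 \E_Q\,e^{(1+x)L/2}=e^{-F(x)},\qquad
 F(x)=\int\frac{(1-x^2)(1-\tau^2)}{1-\tau x}\,\nu(d\tau)
     =\int\frac{S(1+\tau x)}{1+yS}\,\nu(d\tau)
\end{equation}
in a neighbourhood of the strip $|\re x|\le1$. The measure $\nu$ is the sum of
the measures $\nu_i$ representing the coordinates.
\end{lemma}

We have $1-\DTV(P,Q)=\E_Q\,e^{L/2}e^{-|L|/2}$ and
$e^{-|L|/2}=\langle e^{iTL/2}\rangle$. By Fubini's theorem,
\begin{equation}\label{eq:tv}
 \DTV(P,Q)=1-\langle e^{-F(iT)}\rangle.
\end{equation}
The cumulant generating functions of $L$ under $P$ and $Q$ are
$z\mapsto-F(\pm1+2z)$. Differentiating \eqref{eq:rep} gives
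\begin{equation}\label{eq:cum}
 K_\pm=4\int(1\pm\tau)\,d\nu,\qquad
 k_j^\pm=2^jj!\int\tau^{j-2}(1\pm\tau)^{j+1}(1+y)^{j-1}d\nu\quad(j\ge2).
\end{equation}
In particular, all even cumulants are positive, and
\begin{equation}\label{eq:V}
 V_\pm=8\int\big(1+4y\pm\tau(3+4y)\big)\,d\nu.
\end{equation}
So the quantities in \eqref{eq:Jtu} are
\[
 J=\int d\nu,\qquad t=\frac1J\int\tau\,d\nu,\qquad u=\frac1J\int y\,d\nu>0,
\]
and $t^2\le u$. From now on we write $q=u/J$.

\begin{lemma}\label{lem:size}
For every Gamma pair and every $M\ge1$:
\begin{enumerate}
 \item[(a)] $q^M\le C\gamma_M$;
 \item[(b)] if $u\le1$, then $\int y^Md\nu\le C\gamma_MJ^{M+1}$;
 \item[(c)] $u/\sqrt{J(1+u)}\le C\kappa$.
\end{enumerate}
\end{lemma}

The next lemma identifies the information about $\nu$ that the moments carry.

\begin{lemma}\label{lem:hermite}
Let $\nu$ be a finite positive measure with compact support in $(-1,1)$, and
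define $F$ by the integral in \eqref{eq:rep}. Put
\[
 H_M(x)=\sum_{j=0}^{M-1}(-1)^jS^{j+1}\int y^j(1+\tau x)\,d\nu,\qquad
 \omega=(1+y)^{M-1}\nu.
\]
Then
\begin{equation}\label{eq:rem}
 |F(iT)-H_M(iT)|\le S^{M+1}\int\tau^{2M}d\omega\le S^{M+1}\int y^Md\nu.
\end{equation}
For a Gamma pair, each of the following determines the other two: the vector
$\bm m_M$, the polynomial $H_M$, and the moments of $\omega$ of orders
$0,\dots,2M-1$.
\end{lemma}

\begin{proof}
Expanding $1/(1+yS)$ as a finite geometric sum, we get
\[
 F-H_M=(-1)^MS^{M+1}\int\frac{y^M(1+\tau x)}{1+yS}\,d\nu.
\]
At $x=iT$ we have $|1+\tau x|/(1+yS)=(1-\tau^2)/|1-i\tau T|\le1-\tau^2$. Since
$y^M(1-\tau^2)\nu=\tau^{2M}\omega$, this gives \eqref{eq:rem}.

The remainder vanishes to order $M+1$ at $x=\pm1$, and $\deg H_M\le2M+1$. Hence
$H_M$ is the Hermite interpolant of the values $F^{(j)}(\pm1)$, $0\le j\le M$.
As $F(\pm1)=0$, these values are equivalent to the first $M$ cumulants under both
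laws, and so to $\bm m_M$. Finally, knowing $H_M$ is the same as knowing
$\int y^jd\nu$ and $\int\tau y^jd\nu$ for $0\le j<M$. These are the
$\omega$-integrals of $\tau^{2j}(1-\tau^2)^{M-1-j}$ and
$\tau^{2j+1}(1-\tau^2)^{M-1-j}$, which form a basis of the polynomials of degree
less than $2M$.
\end{proof}

\section{Upper bounds for a given pair}\label{sec:upper}

Let $\hat\omega$ be the $M$-point Gaussian quadrature of $\omega$; see
\cite[Section 3.4]{Szego}. It is a positive measure with $M$ atoms in $(-1,1)$.
It has the same moments of orders $0,\dots,2M-1$ as $\omega$, and is determined
by them. Moreover,
\begin{equation}\label{eq:gauss}
 \int\tau^{2M}d\hat\omega\le\int\tau^{2M}d\omega,
\end{equation}
since the difference is the $\omega$-integral of the square of the monic
polynomial vanishing at the atoms. Let $\hat F$ be the integral in \eqref{eq:rep}
with $\hat\nu=(1-\tau^2)^{M-1}\hat\omega$ in place of $\nu$, and define
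\[
 \Psi_M=1-\langle e^{-\hat F(iT)}\rangle.
\]
By Lemma \ref{lem:hermite}, $\Psi_M$ is a function of $\bm m_M$ alone. It is a
single integral of an elementary function, whatever the dimension.

\begin{proposition}\label{prop:psi}
For every Gamma pair and every $M\ge1$,
$|\DTV(P,Q)-\Psi_M|\le C\min(\gamma_M,\kappa)$.
\end{proposition}

\begin{proposition}\label{prop:closed}
For every Gamma pair:
\begin{enumerate}
 \item[(a)] $|\DTV(P,Q)-\erf\sqrt J|\le C\min(\gamma_1,\kappa)$;
 \item[(b)] $|\DTV(P,Q)-\cN^*|\le C\min(\gamma_2,\kappa+\kappa^2)$;
 \item[(c)] $|\DTV(P,Q)-\cN|\le C\min(\gamma_1,\kappa)$.
\end{enumerate}
\end{proposition}

We now define the classes of pairs, in both of which the dimension is arbitrary.
Let $\mathcal G(a,\delta)$ consist of the Gamma pairs with all shapes at least
$a$ and $\kappa\le\delta$. Let $\mathcal B(\theta)$ consist of those with all
shapes at least $1/2$ and
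\[
 \max_i\Var_PL_i\le\theta V_+,\qquad\max_i\Var_QL_i\le\theta V_-.
\]

\begin{lemma}\label{lem:gamma}
If $0<a\le1$, then $\gamma_M\le Ca^{-(2M-1)/3}\delta^{2(M+1)/3}$ on
$\mathcal G(a,\delta)$. On $\mathcal B(\theta)$ we have $\gamma_M\le C\theta^M$
and $\kappa\le C\theta^{1/2}$.
\end{lemma}

\section{Lower bounds and optimal rates}\label{sec:lower}

\subsection{Pairs with equal moments}

For $0<s\le1$ and $h>0$, let $r=\sqrt{h/(1+h)}$. The \emph{block} $B(s,h)$ is the
two-dimensional pair
\[
 P=\Ga(s,1+r)\otimes\Ga(s,1-r),\qquad Q=\Ga(s,1-r)\otimes\Ga(s,1+r).
\]
A product of pairs is formed by multiplying the first laws together and the
second laws together.

\begin{lemma}\label{lem:block}
For the product of the blocks $B(s,h_1),\dots,B(s,h_m)$ we have
\[
 F=s\sum_j\ln(1+h_jS),\quad J=s\sum_jh_j,\quad t=0,\quad
 Ju=\frac s2\sum_jh_j^2,\quad V_\pm=8J(1+4u).
\]
In particular, $\cN=\erf\sqrt{J/(1+4u)}$. For each coordinate of $B(s,h)$ and
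under both laws,
\[
 \Var L_i\le Csh(1+h),\qquad \E|L_i-\E L_i|^3\le Cs\big(h(1+h)\big)^{3/2}.
\]
\end{lemma}

\begin{proof}
For one block, direct integration gives
$e^{-F}=(1-r^2)^s(1-r^2x^2)^{-s}=(1+hS)^{-s}$. The values of $J$, $t$ and $u$ are
read off from $H_2$, and $V_+=V_-$ because $F$ is even. Under either law,
$L_i-\E L_i$ is a multiple of $U=X-s$, where $X\sim\Ga(s,1)$. The coefficient has
modulus at most $2r/(1-r)\le4\sqrt{h(1+h)}$. It remains to note that $\E U^2=s$
and $\E|U|^3\le(\E U^2\,\E U^4)^{1/2}\le3s$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $s,h\in(0,1]$ and let $m\ge1$ be an integer. Form a first pair from
$m\binom{M+1}j$ copies of $B(s,jh)$ for each odd $j\in\{1,\dots,M+1\}$. Form a
second pair in the same way from the even $j\in\{1,\dots,M+1\}$. Multiply both by
the same, possibly empty, product of blocks of shape $s$. The resulting pairs
have the same $\bm m_M$, and hence the same $J$, but their TVDs differ by at
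least $c\,e^{-2J}msh^{M+1}$.
\end{proposition}

\begin{proof}
Let $F_1,F_2$ correspond to the two pairs. Writing a finite difference of order
$M+1$ as an integral of the derivative of that order, we obtain
\begin{align*}
 F_1-F_2&=ms\sum_{j=0}^{M+1}(-1)^{j-1}\binom{M+1}j\ln(1+jhS)\\
 &=ms\,M!\,(hS)^{M+1}\int_{[0,1]^{M+1}}
   \frac{dz}{\big(1+hS(z_1+\dots+z_{M+1})\big)^{M+1}}.
\end{align*}
This vanishes to order $M+1$ at $x=\pm1$, so the vectors $\bm m_M$ agree. On the
imaginary axis it is positive, and \eqref{eq:tv} shows that the difference of the
TVDs is
\[
 \langle e^{-F_2}-e^{-F_1}\rangle\ge\langle e^{-F_1}(F_1-F_2)\rangle.
\]
The interval $|T|\le1$ has Cauchy measure $1/2$. On it $1\le S\le2$, so that
$F_1\le2J$ and $F_1-F_2\ge ms\,M!\,h^{M+1}(2M+3)^{-M-1}$.
\end{proof}

\subsection{Rates in terms of the Berry--Esseen fraction}

With the convention $\delta/0=\infty$, put
\[
 r_M(a,\delta)=\delta\min(1,\delta/a)^{(2M-1)/3}.
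\]

\begin{theorem}\label{thm:main}
For all $M\ge1$, $a\in[0,1]$ and $\delta\in(0,1]$,
\[
 R_M\big(\mathcal G(a,\delta)\big)\asymp r_M(a,\delta).
\]
The formula $\Psi_M$, which depends on neither $a$ nor $\delta$, attains this
order.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{prop:psi} and Lemma \ref{lem:gamma}.

For the lower bound, let $\delta'=c_0\delta$, where $c_0\le0.03$ is a small
constant depending on $M$. Set
\begin{equation}\label{eq:sh}
 s=\max(a,\delta'),\qquad h=(\delta'/s)^{2/3}.
\end{equation}
Then $s,h\in(0,1]$, $sh^{3/2}=\delta'$ and
$sh^{M+1}=r_M(a,\delta')\ge c\,r_M(a,\delta)$. Apply Proposition \ref{prop:two}
with $m=1$, taking as the common factor $p\ge1/s$ copies of $B(s,1/(ps))$. By
Lemma \ref{lem:block}, both pairs satisfy $1\le J\le C$ and $V_\pm\ge8$, and
\begin{equation}\label{eq:kap}
 \kappa\le C\big(sh^{3/2}+(ps)^{-1/2}\big)=C\big(c_0\delta+(ps)^{-1/2}\big),
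\end{equation}
where $C$ does not depend on $c_0$. For small $c_0$ and large $p$, both pairs
therefore lie in $\mathcal G(a,\delta)$. Their TVDs differ by at least
$c\,r_M(a,\delta)$. Any function of $\bm m_M$ takes the same value on both, so it
errs by at least half of this gap on one of them.
\end{proof}

\begin{remark}
Adding coordinates on which the two laws coincide changes neither $L$ nor
$\kappa$. The two pairs can thus be given the same dimension, and the lower bound
persists if $\Psi$ may also depend on $n$.
\end{remark}

\begin{theorem}\label{thm:formula}
For all $a\in[0,1]$ and $\delta\in(0,1]$, with absolute constants,
\[
 \sup_{\mathcal G(a,\delta)}|\DTV(P,Q)-\cN|\asymp r_1(a,\delta),\qquad
 \sup_{\mathcal G(a,\delta)}|\DTV(P,Q)-\cN^*|\asymp r_2(a,\delta).
\]
\end{theorem}

Thus $\cN^*$ has the optimal order among all functions of $K_\pm,V_\pm$. By
Proposition \ref{prop:closed}(a) and Lemma \ref{lem:gamma}, the worst-case order
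of $\cN$ is already attained by $\erf\sqrt J$, which does not use the variances.

\subsection{Comparable coordinates and centered normal distributions}

\begin{theorem}\label{thm:balanced}
For all $M\ge1$ and $\theta\in(0,1]$,
\[
 R_M\big(\mathcal B(\theta)\big)\asymp\theta^M,\qquad
 \sup_{\mathcal B(\theta)}|\DTV(P,Q)-\cN|\asymp\theta,\qquad
 \sup_{\mathcal B(\theta)}|\DTV(P,Q)-\cN^*|\asymp\theta^2.
\]
The lower bounds are attained by pairs of dimension at most $C/\theta$.
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions \ref{prop:psi} and \ref{prop:closed}
and Lemma \ref{lem:gamma}.

Let $m=\lceil C_1/\theta\rceil$, where $C_1$ is large. Apply Proposition
\ref{prop:two} with $s=1/2$, $h=1/m$ and no common factor. Then $1\le J\le C$,
$V_\pm\ge8$, and each $L_i$ has variance at most $C/m$. So both pairs lie in
$\mathcal B(\theta)$, and their TVDs differ by at least $cm^{-M}$. This proves the
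first lower bound. Its case $M=2$ gives the third.

For the second, take $2m$ copies of $B(1/2,1/m)$. This pair lies in
$\mathcal B(\theta)$ and has $J=1$, $t=0$, $u=1/(2m)$ and $\gamma_2\le Cm^{-2}$.
Moreover,
\[
 \cN^*=\erf(1)-\frac{3u}{2e\sqrt\pi},\qquad
 \cN=\erf(1)-\frac{4u}{e\sqrt\pi}+O(u^2).
\]
Proposition \ref{prop:closed}(b) now gives
$\DTV(P,Q)-\cN=5/(4e\sqrt\pi\,m)+O(m^{-2})$.
\end{proof}

For two distinct nondegenerate centered normal laws, define $L_i$, $\kappa$ and
the variance shares in a basis that diagonalizes both covariance matrices.

\begin{corollary}
Theorems \ref{thm:main}--\ref{thm:balanced} hold for pairs of nondegenerate
centered normal laws, with the conditions on shapes omitted and
$r_M(a,\delta)$ replaced by $\delta^{2(M+1)/3}$.
\end{corollary}

\begin{proof}
In such a basis $L_i$ depends only on the square of the $i$-th coordinate, which
is Gamma distributed with shape $1/2$. Since $\DTV(P,Q)=\E_Q(1-e^L)_+$, normal
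pairs correspond exactly to Gamma pairs with all shapes equal to $1/2$. For
$a=1/2$, all the examples in the proofs of Theorems
\ref{thm:main}--\ref{thm:balanced} are of this kind. Finally,
$r_M(1/2,\delta)\asymp\delta^{2(M+1)/3}$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rep}}
By independence it suffices to treat one coordinate, with parameters
$(\alpha,\lambda)$ and $(\beta,\mu)$. For real $x$ near $[-1,1]$, define $F$ by
the first equality in \eqref{eq:rep}. Put
\[
 s=\frac{\alpha+\beta}2,\quad\xi=\frac{\beta-\alpha}{\beta+\alpha},\quad
 \eta=\frac{\mu-\lambda}{\mu+\lambda},\quad
 A=s(1-\xi x),\quad\ell=\frac{\lambda+\mu}2(1-\eta x).
\]
Up to an affine function of $x$,
\[
 -F=\ln\Gamma(A)-A\ln\ell=\big(\ln\Gamma(A)-A\ln A\big)+A\ln(A/\ell).
\]
With $\psi_1$ denoting the trigamma function, it follows that
\[
 -F''(x)=s^2\xi^2\Big(\psi_1(A)-\frac1A\Big)
 +\frac{s(\xi-\eta)^2}{(1-\xi x)(1-\eta x)^2}.
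\]
The series $\psi_1(A)=\sum_{j\ge0}(A+j)^{-2}$ and an elementary integration give
\begin{align*}
 \psi_1(A)-\frac1A&=2\int_0^\infty\frac{\lfloor z\rfloor+1-z}{(A+z)^3}\,dz,\\
 \frac1{(1-\xi x)(1-\eta x)^2}&=2\int_0^1\frac{z\,dz}{\big(1-(\xi+z(\eta-\xi))x\big)^3}.
\end{align*}
Both numerators are nonnegative, and $A+z=(s+z)\big(1-s\xi x/(s+z)\big)$. Hence
\[
 -F''(x)=2\int\frac{\varrho(d\tau)}{(1-\tau x)^3}
\]
for a finite positive measure $\varrho$ supported in the convex hull of
$\{0,\xi,\eta\}$. Its support is infinite unless $\xi=\eta=0$, that is, unless the
two laws of this coordinate coincide. Put $\nu=(1-\tau^2)^{-2}\varrho$. Since
\[
 \frac{d^2}{dx^2}\,\frac{1-x^2}{1-\tau x}=-\frac{2(1-\tau^2)}{(1-\tau x)^3},
\]
the function $F$ and the first integral in \eqref{eq:rep} have the same second
derivative. Both vanish at $x=\pm1$, so they coincide. The identity extends to
the strip by analyticity. The second form of the integral follows from
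$1-\tau^2x^2=(1-\tau^2)(1+yS)$. \qed

\subsection{Proof of Lemma \ref{lem:size}}
By \eqref{eq:V}, $V_++V_-\le64J(1+u)$. By \eqref{eq:cum} and the inequality
$(1+\tau)^j+(1-\tau)^j\ge2$,
\[
 \int y^M(1+y)^{M+1}d\nu\le k^+_{2M+2}+k^-_{2M+2}
 \le C\gamma_M\big(J(1+u)\big)^{M+1}.
\]
This gives (b). By Jensen's inequality the left side is at least
$Ju^M(1+u)^{M+1}$, which gives (a).

For (c), fix a coordinate and let $\phi$ be the characteristic function of $L_i$
under $P$. Put $w=\tau/(1-\tau)$ and $v=8(1+\tau)^3(1+y)\nu_i$, so that
$\Var_PL_i=\int dv$. Taking real parts in \eqref{eq:rep} at $x=1+2iz$ gives
\[
 \ln|\phi(z)|=-\frac{z^2}2\int\frac{dv}{1+4z^2w^2}.
\]
Let $\Delta$ be the difference of two independent copies of $L_i$ under $P$.
Since $\ln|\phi|\le(|\phi|^2-1)/2$,
\[
 \int\frac{2z^4w^2}{1+4z^2w^2}\,dv=\frac{z^2}2\Var_PL_i+\ln|\phi(z)|
 \le\frac12\E\Big(\cos z\Delta-1+\frac{z^2\Delta^2}2\Big).
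\]
Divide by $z^4$ and integrate over $z>0$. This yields
\[
 \int|w|\,dv\le C\,\E|\Delta|^3\le C\,\E_P|L_i-\E_PL_i|^3.
\]
Here $|w|v=8|\tau|(1+\tau)^4(1+y)^2\nu_i$. The same bound holds under $Q$ with
$-\tau$ in place of $\tau$. Add these bounds over both laws and all coordinates,
and use $|\tau|(1+y)\ge y$. We obtain
\[
 Ju(1+u)\le\int y(1+y)\,d\nu\le C\kappa(V_++V_-)^{3/2}
 \le C\kappa\big(J(1+u)\big)^{3/2},
\]
which is (c). \qed

\subsection{Proof of Proposition \ref{prop:psi}}
In this proof and the next, $x=iT$ and $\sigma=SJ$. Call $T$ \emph{near} if
$Su=\sigma q\le1$, and \emph{far} otherwise. Near points exist only if $u\le1$. By
Jensen's inequality,
\begin{equation}\label{eq:decay}
 \re F=\int\frac S{1+yS}\,d\nu\ge\frac\sigma{1+\sigma q}\ge
 \begin{cases}\sigma/2,&T\text{ near},\\ 1/(2q),&T\text{ far}.\end{cases}
\end{equation}
We shall use the following observation twice.
\begin{quote}
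$(*)$ If $|\Theta|\le Cq(\sigma^2+\sigma^3)e^{-\sigma/2}$ at near points and
$|\Theta|\le Ce^{-1/(2q)}$ at far points, then
$\langle|\Theta|\rangle\le C\min(\gamma_1,\kappa)$.
\end{quote}
Indeed, $|\Theta|\le Cq\le C\gamma_1$ everywhere, by Lemma \ref{lem:size}(a). Next,
\[
 \langle(\sigma^2+\sigma^3)e^{-\sigma/2}\rangle
 \le CJ\int_\R e^{-JT^2/4}dT\le C\sqrt J,
\]
so near points contribute at most $Cu/\sqrt J$, and only when $u\le1$. The far
set has Cauchy measure $(2/\pi)\arcsin\min(1,\sqrt u)\le\min(1,\sqrt u)$, and
$e^{-1/(2q)}\le C\sqrt q$. So each of the two contributions is at most
$Cu/\sqrt{J(1+u)}$. Lemma \ref{lem:size}(c) completes the proof of $(*)$.

The measures $\nu$ and $\hat\nu$ have the same $H_M$, and hence the same $J$ and
$t$. Let $\hat u=J^{-1}\int y\,d\hat\nu$. If $M\ge2$, then $\hat u=u$. If $M=1$,
then $\hat\nu$ is concentrated at $t$, and $\hat u=y(t)\le u$ by convexity. In
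both cases the lower bounds in \eqref{eq:decay} also hold for $\re\hat F$. Thus
$\Theta=e^{-F}-e^{-\hat F}$ satisfies
\[
 |\Theta|\le|F-\hat F|\,e^{-\sigma/2}\ \text{ at near points},\qquad
 |\Theta|\le2e^{-1/(2q)}\ \text{ at far points}.
\]
At near points, \eqref{eq:rem}, \eqref{eq:gauss} and Lemma \ref{lem:size}(b) give
\[
 |F-\hat F|\le2S^{M+1}\int y^Md\nu\le C\gamma_M\sigma^{M+1}.
\]
Also $e^{-1/(2q)}\le Cq^M\le C\gamma_M$. So $|\Theta|\le C\gamma_M$ everywhere,
and \eqref{eq:tv} gives the first bound. Applying \eqref{eq:rem} with $M=1$ to
both measures gives
$|F-\hat F|\le S^2J(u+\hat u)\le2q\sigma^2$. The bound $C\kappa$ now follows from
$(*)$. \qed

\subsection{Proof of Proposition \ref{prop:closed}}
Write $F=\sigma-D+iI$, where
\[
 D=S^2\int\frac{y\,d\nu}{1+yS},\qquad I=ST\int\frac{\tau\,d\nu}{1+yS}.
\]
Put $D_0=q\sigma^2$ and $I_0=\sigma Tt$. Then $0\le D\le D_0$. Since
$|\tau|\le\sqrt y$, both $I^2$ and $I_0^2$ are at most $q\sigma^3$.
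\smallskip

(a) We use Craig's formula \cite{Craig}, $\langle e^{-\sigma}\rangle=1-\erf\sqrt J$.
It can be checked by differentiating in $J$. The function
\[
 \Theta=\re e^{-F}-e^{-\sigma}=e^{-\re F}(\cos I-e^{-D})
\]
satisfies $|\Theta|\le e^{-\re F}\min(2,D+I^2/2)$. Hence \eqref{eq:decay} and
$(*)$ apply.
\smallskip

(b) Computing Gaussian integrals, we find
\[
 \langle e^{-\sigma}D_0\rangle=\frac{e^{-J}}{\sqrt{\pi J}}\,u\Big(J+\frac12\Big),\qquad
 \langle e^{-\sigma}I_0^2/2\rangle=\frac{e^{-J}}{\sqrt{\pi J}}\,t^2\Big(\frac J4+\frac38\Big).
\]
So $\cN^*=1-\langle e^{-\sigma}(1+D_0-I_0^2/2)\rangle$, and we must bound
\[
 \Theta=e^{-\sigma}\big(e^D\cos I-1-D_0+I_0^2/2\big).
\]
At far points $1<\sigma q$, and therefore
\[
 |\Theta|\le e^{-1/(2q)}+q^2(\sigma^2+\sigma^3+\sigma^4)e^{-\sigma}
 \le Cq^2\le C\gamma_2.
\]
For near points put $u_2=J^{-1}\int y^2d\nu$ and $q_2=u_2/J^2$. Then
$q^2\le q_2\le C\gamma_2$ by Jensen's inequality and Lemma \ref{lem:size}(b).
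H\"older's inequality gives
\[
 |I-I_0|\le S^{5/2}Ju_2^{3/4},\qquad|I+I_0|\le2S^{3/2}Ju_2^{1/4},
\]
so $|I^2-I_0^2|\le2q_2\sigma^4$. Also $|D-D_0|\le q_2\sigma^3$, and
\[
 |e^D\cos I-1-D+I^2/2|\le e^D(D^2+DI^2+I^4)\le e^Dq^2(\sigma^4+\sigma^5+\sigma^6).
\]
Since $e^{D-\sigma}\le e^{-\sigma/2}$ at near points, we conclude that
$|\Theta|\le C\gamma_2$ there as well. This proves the bound $C\gamma_2$.

Next, $t^2\le u$ gives $|\cN^*-\erf\sqrt J|\le Cu(1+J)J^{-1/2}e^{-J}$. By Lemma
\ref{lem:size}(c), this is at most $Cu/\sqrt J\le C\kappa$ if $u\le1$, and at
most $Cq\le C\kappa^2$ if $u>1$. Together with (a), this proves (b).
\smallskip

(c) The bound $C\kappa$ is \eqref{eq:IS}. In view of (a), it remains to show that
$|\cN-\erf\sqrt J|\le C\gamma_1$. Let $u_0$ be a small absolute constant.

Suppose that $u\le u_0$. We have $K_\pm=4J(1\pm t)$ and, by \eqref{eq:V},
$|V_\pm/(8J)-1\mp3t|\le8u$. As $t^2\le u$,
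\[
 K_\pm/\sqrt{2V_\pm}=\sqrt J\,\big(1\mp t/2+O(u)\big).
\]
On $[1/2,2]$, the first two derivatives of $z\mapsto\erf(z\sqrt J)$ are bounded by
$C/J$. Expand around $z=1$. The terms $\mp t/2$ cancel in $\cN$, which leaves
$|\cN-\erf\sqrt J|\le Cu/J\le C\gamma_1$.

Suppose that $u>u_0$. Then $1/J\le Cq\le C\gamma_1$. Since $1-\erf z\le C/z^2$ for
$z>0$, it suffices to show that $V_\pm/K_\pm^2\le C\gamma_1$. By symmetry we treat
the sign $+$. First,
\[
 K_+\ge2\int\frac{d\nu}{1+y}\ge\frac{2J}{1+u}\ge\frac cq,
\]
so $1/K_+\le C\gamma_1$. Consider $\zeta=(1+\tau)/(1-\tau)>0$ as a random variable
under the probability measure $4(1+\tau)\nu/K_+$, and let $\bar\zeta$ be its mean.
By \eqref{eq:cum},
\[
 V_+=2K_+\bar\zeta,\qquad k_4^+=24K_+\,\E\,\zeta(\zeta-1)^2.
\]
If $\bar\zeta\le2$, then $V_+/K_+^2\le4/K_+\le C\gamma_1$. If $\bar\zeta>2$,
Jensen's inequality for $(\zeta-1)_+^3$ gives $k_4^+\ge3K_+\bar\zeta^3$. Hence
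$V_+/K_+^2=2\bar\zeta/K_+\le\frac83k_4^+/V_+^2\le C\gamma_1$. \qed

\subsection{Proof of Lemma \ref{lem:gamma}}
Let $j=2M+2$ and $X\sim\Ga(\alpha,1)$. Let $U$ and $W$ be the centered versions of
$X$ and $X-\alpha\ln X$. They are uncorrelated, because
$\operatorname{Cov}(X,\ln X)=1$ and $\Var X=\alpha$.

The cumulants of $U$ of order $l\ge2$ are $(l-1)!\,\alpha$. Therefore
\[
 \|U\|_j\le C\max(\alpha^{1/j},\alpha^{1/2}),\qquad
 \|U\|_3\ge\max(\alpha^{1/3},\alpha^{1/2}).
\]
Next,
$\E e^{z(X-\alpha\ln X)}=\Gamma(\alpha(1-z))\,(1-z)^{-\alpha(1-z)}/\Gamma(\alpha)$
for $z<1$. So the cumulant of $W$ of order $l\ge2$ is
\[
 (l-1)!\,\alpha^l\Big(\sum_{i\ge0}(\alpha+i)^{-l}-\int_0^\infty(\alpha+z)^{-l}dz\Big).
\]
The function $z\mapsto(\alpha+z)^{-l}$ is decreasing and convex, so this lies
between $(l-1)!/2$ and $(l-1)!$. Thus $\Var W\ge1/2$ and $\|W\|_j\le C$, uniformly
in $\alpha$.

Under either law, a centered summand $L_i-\E L_i$ is distributed as $Z=bU+b'W$,
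where $b,b'$ are real and $\alpha$ is the shape of that coordinate under that law.
Orthogonality gives $|b'|\le\sqrt2\,\|Z\|_2$. Hence
$\|bU\|_3\le\|Z\|_3+\|b'W\|_3\le C\|Z\|_3$, and
\[
 \|Z\|_j\le C\min(1,\alpha)^{1/j-1/3}\|Z\|_3.
\]
The $j$-th cumulant of $Z$ is at most $C\|Z\|_j^j$. Sum over the coordinates and
use $\sum_i\rho_i^{j/3}\le(\sum_i\rho_i)^{j/3}$, where $\rho_i$ are the third
absolute central moments. This gives $\gamma_M\le Ca^{1-j/3}\kappa^{j/3}$, which is
the first claim.

If $\alpha\ge1/2$, then $\|bU\|_j\le C|b|\sqrt\alpha\le C\|Z\|_2$, and so
$\|Z\|_3\le\|Z\|_j\le C\|Z\|_2$. Summing over the coordinates gives both claims for
$\mathcal B(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:formula}}
The upper bounds follow from Proposition \ref{prop:closed} and Lemma
\ref{lem:gamma}. The lower bound for $\cN^*$ is a consequence of Theorem
\ref{thm:main} with $M=2$.

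For $\cN$, choose $s$ and $h$ as in \eqref{eq:sh}. Then
$sh\le(\delta')^{2/3}\le0.1$. Consider the product of $B(s,h)$ and $p$ copies of
$B(s,1/(ps))$. As in \eqref{eq:kap}, this pair belongs to $\mathcal G(a,\delta)$
if $c_0$ is small and $p$ is large. It has $J=1+sh$. As $p\to\infty$,
\[
 Ju\to b:=sh^2/2\le0.05,\qquad F\to F_\infty:=S+s\ln(1+hS).
\]
On the imaginary axis, $F_\infty\ge S$ and $0\le SJ-F_\infty\le bS^2$. By
\eqref{eq:tv}, bounded convergence and Craig's formula,
\[
 \lim_{p\to\infty}\DTV(P,Q)\ge\erf\sqrt J-b\,\langle S^2e^{-S}\rangle
 =\erf\sqrt J-\frac{3b}{2e\sqrt\pi}.
\]
By Lemma \ref{lem:block}, $\cN\to\erf\sqrt{J^2/(J+4b)}$. The derivative of
$\erf\sqrt z$ is $e^{-z}/\sqrt{\pi z}$, which is decreasing. Using
$1\le J\le1.1$, we get
\[
 \erf\sqrt J-\lim_{p\to\infty}\cN\ge\frac{4bJ}{J+4b}\cdot\frac{e^{-J}}{\sqrt{\pi J}}
 \ge\frac{2b}{e\sqrt\pi}.
\]
Therefore
\[
 \sup_{\mathcal G(a,\delta)}|\DTV(P,Q)-\cN|\ge\frac b{2e\sqrt\pi}
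 =\frac{r_1(a,\delta')}{4e\sqrt\pi}\ge c\,r_1(a,\delta),
\]
which completes the proof. \qed

\end{document}
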